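# Exact Nonnegativity Certificates in the Bernstein Basis in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of squares certificate for a univariate polynomial is usually found by an approximation process whose length depends on the data. Harris and Parrilo proposed choosing the decision variables as explicit functions of the coefficients, at the price of missing some nonnegative polynomials. We show that an explicit choice can be exact. Every positive semidefinite univariate polynomial matrix has a certificate that can be computed with arithmetic operations and sign tests alone, in a number of steps polynomial in the degree and the matrix size. The algorithm is strongly polynomial and does not need strict positivity. It also solves Kalman–Yakubovich–Popov matrix inequalities in strongly polynomial time. No such algorithm exists for forms of degree at least four in three or more variables.

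## 1 Introduction

Consider a cubic written in the Bernstein basis,
$$p(x)=p_0(1-x)^3+3p_1x(1-x)^2+3p_2x^2(1-x)+p_3x^3 .$$
By the Markov–Lukács theorem, $p\ge0$ on $[0,1]$ exactly when there are $c_1,c_2$ with
$$\begin{pmatrix}p_0&c_1/2\\c_1/2&3p_2-c_2\end{pmatrix}\succeq0,\qquad\begin{pmatrix}3p_1-c_1&c_2/2\\c_2/2&p_3\end{pmatrix}\succeq0 .\tag{1}$$
In higher degree, (1) becomes a larger semidefinite program. There are two ways to obtain a feasible point.

1. **Search:** Run a semidefinite solver, or approximate the roots of $p$, and then round. This can be made to succeed for every nonnegative $p$. However, the number of operations is unbounded even in fixed degree.

2. **Formula:** Substitute fixed functions of the coefficients. The choice $c_1=c_2=0$ is Bernstein's test. Harris and Parrilo [10] improve it with the geometric means $c_1=-2\sqrt{3p_0(p_2)_+}$ and $c_2=-2\sqrt{3p_3(p_1)_+}$, where $a_+=\max(a,0)$. The cost depends only on the degree, but some nonnegative polynomials are rejected.

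Harris and Parrilo ask which other low-complexity choices exist, and suggest that the strategy could apply to other semialgebraic feasibility problems. We show that one choice has the advantages of both approaches. For cubics it is very short. If $p_1,p_2\ge0$, take $c_1=c_2=0$. Otherwise, by symmetry, suppose $p_1<0$ and take
$$t=\frac{2(p_1^2-p_0p_2)_+}{p_0p_3-p_1p_2},\qquad c_1=3p_1-p_3t^2,\qquad c_2=-2p_3t .\tag{2}$$
This is feasible for every cubic that is nonnegative on $[0,1]$ (Section 3).

Our main result, Theorem 2, extends this to arbitrary degree (Section 4) and to polynomial matrices (Section 5):

> For $n\times n$ polynomial matrices of degree $d$, there is a piecewise rational function of the coefficients that gives a certificate whenever one exists. Its pieces have degree polynomial in $n$ and $d$, and it can be evaluated with polynomially many arithmetic operations and sign tests.

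Section 6 applies this to the matrix inequalities of linear control theory, and shows that the analogous statements for several variables and for dual certificates are false. The algorithm in general degree is a complexity result. Its exponent is large and we have not tried to reduce it.

### 1.1 Related work

Nonnegativity of a univariate polynomial can be *decided* in strongly polynomial time with Sturm sequences. Raghavendra, Ryder and Srivastava [21, §5] take that route, noting that the sum of squares route is not strongly polynomial because semidefinite programming is not known to be. Our concern is to produce the sum of squares.

Certificates over the field generated by the coefficients exist by the theorems of Artin and Cassels [2]; see Tignol [25] for matrices. It is classical that such existence statements yield finitely many rational formulas in each degree; see the history in [4]. That argument gives no polynomial bound.

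Over $\mathbb Q$, Magron, Safey El Din and Schweighofer [19] showed that the algorithm of [3] runs in time polynomial in the degree and the bit size. Further algorithms and bounds appear in [1, 16, 17, 20]. These methods approximate roots or numerical solutions to a precision that depends on the input. For polynomial matrices, the known factorizations [7, 9] and exact methods for general linear matrix inequalities [11] involve algebraic numbers. We know of no earlier strongly polynomial construction, even for scalar polynomials.

Several of our tools are borrowed. Solving a rounded problem whose bit size depends only on the dimension goes back to Tardos [24]. The Cayley–Hamilton argument in Lemma 5 follows Hillar and Nie [12]. Lemma 6 uses a standard Pfaffian summation formula (see [13]). Lemma 7 is an effective Cassels–Pfister–Tignol theorem, built from Kneser's neighbor construction and the proof of Harder's theorem (see [18], and [5] for a related lattice argument). The passage from polynomial matrices to state space follows Willems and Trentelman [26]. The main new ingredients are Lemmas 1–4.

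## 2 Preliminaries

### 2.1 Notation

Let $b_k(x)=\binom dk x^k(1-x)^{d-k}$. As in [10], $\mathcal P_d^n$ is the set of symmetric $n\times n$ polynomial matrices $P=\sum_{k=0}^d b_kP_k$ that are positive semidefinite on $[0,1]$. We write $e_i$ for the standard basis vectors and $\mathrm i$ for the imaginary unit.

**Definition 1.** A *decomposition* of a polynomial matrix $P$ is an identity $P=F^TWF$, where $F$ is a polynomial matrix and $W$ is a constant diagonal matrix with positive diagonal.

For scalars this is a weighted sum of squares. Decompositions and positive semidefinite Gram matrices are converted into each other by matrix multiplication and $LDL^T$ factorization.

**Definition 2.** A *certificate* for $P=\sum_k b_kP_k$ is a positive semidefinite block matrix $G=(G_{ij})_{0\le i,j\le d}$ such that $G_{ij}=0$ for $i+j$ odd, and
$$\sum_{i+j=2k}G_{ij}=\binom dkP_k\qquad(0\le k\le d).$$

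With $\beta_i=x^{i/2}(1-x)^{(d-i)/2}$, a certificate gives $P(x)=\sum\beta_i\beta_jG_{ij}\succeq0$ on $[0,1]$. The even and odd parts of $G$ are the two Gram matrices of a Markov–Lukács representation. For scalar cubics they are the matrices in (1).

### 2.2 Explicit algorithms

**Definition 3.** An algorithm with input $a\in\mathbb R^s$ is *explicit* if it uses only the constants $0,1$, the operations $+,-,\times,\div$, and sign tests, and if the following hold.

- **(E1)** It takes $s^{O(1)}$ steps.
- **(E2)** Each number it computes is $f(a)/g(a)$ with $g(a)\ne0$, where $f,g$ are integer polynomials determined by the step and the outcomes of the earlier tests. Their degrees are $s^{O(1)}$, and the $\ell_1$ norms of their coefficient vectors are $2^{s^{O(1)}}$.

Square roots are not allowed. On rational input, (E2) bounds the bit size of every intermediate number by a polynomial in the input size. An explicit algorithm is therefore strongly polynomial.

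The following standard computations are explicit:

- sums and products of lists of numbers or polynomials;
- determinants, characteristic polynomials and Pfaffians [22];
- Gaussian elimination, whose intermediate entries are ratios of minors for any pivot order [6];
- consequently, linear systems, $LDL^T$ factorization, interpolation, division with remainder, and the gcd of a list of polynomials.

Explicitness is preserved by polynomially many independent calls and by a *bounded* number of successive calls. We may also run any polynomial-time Turing computation on the outcomes of earlier tests. Its rational outputs are constants for the purposes of (E2).

## 3 The cubic case

**Proposition 1.** *Let $p\in\mathcal P_3^1$ with $p_1<0$. Then $p_0p_3-p_1p_2>0$, and (2) is feasible for (1).*

*Proof.* The polynomial $g(s)=p_0+3p_1s+3p_2s^2+p_3s^3$ is nonnegative for $s\ge0$, so $p_0>0$ and $p_3\ge0$. The statement is invariant under $p_k\mapsto\lambda\mu^kp_k$ with $\lambda,\mu>0$. We may therefore assume $p_0=1$ and $p_1=-1$.

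The denominator in (2) is then $p_2+p_3$. From $g(1/3)\ge0$ we get $9p_2+p_3\ge0$. Hence $p_2+p_3>0$ unless $p_2=p_3=0$, which is impossible.

The second matrix in (1) is $p_3(t,-1)^T(t,-1)\succeq0$. It remains to check the determinant of the first. If $p_2\ge1$, then $t=0$ and the determinant is $3p_2-9/4>0$. Otherwise $t>0$ and $p_3t=2-p_2(2+t)$. Substituting this relation gives
$$4(3p_2-c_2)-c_1^2=(1-2t+p_2t^2)\big(3+p_3t(2+t)\big),$$
and shows that the discriminant of $g$, as a binary cubic, is $-27(p_2+p_3)^2(1-2t+p_2t^2)$.

If $1-2t+p_2t^2$ were negative, all roots of $g$ would be real and simple. None could be positive, so $g$ would have nonnegative coefficients. This contradicts $p_1<0$. ∎

**Example 1.** The polynomial $(1-2x)^2$ has cubic Bernstein coefficients $(1,-\frac13,-\frac13,1)$, so the geometric mean test rejects it. Formula (2) gives $t=1$ and the feasible point $c_1=c_2=-2$.

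## 4 Arbitrary degree

We first work on the real line. Until Theorem 1, $q$ is a monic squarefree polynomial of degree $N\ge2$ with no real roots. Let $\Omega\subset\mathbb C$ be its set of roots. We identify $\mathcal A=\mathbb R[x]/(q)$ with the functions $f:\Omega\to\mathbb C$ satisfying $f(\bar z)=\overline{f(z)}$, and put $\|f\|=\max_{z\in\Omega}|f(z)|$. The roots appear only in the analysis. The algorithm represents elements of $\mathcal A$ by polynomials of degree less than $N$.

### 4.1 A strategy

We will write $-1$ as a weighted sum of squares in $\mathcal A$, and then convert this identity into a decomposition of $q$.

The example $q=x^6+\varepsilon$ shows both the difficulty and its resolution. The well-conditioned basis of $\mathcal A$ is $x^k/\varepsilon^{k/6}$ for $0\le k\le5$. A bounded number of arithmetic operations cannot approximate $\varepsilon^{1/6}$ within a constant factor for all small $\varepsilon$. But the basis element $x^3/\varepsilon^{1/2}$ has a computable *square*, and that square is $-1$. We will show that something similar happens for every $q$ without real roots.

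For $f\in\mathcal A$, define $\chi_l(f)$ by $\prod_{z\in\Omega}(1-sf(z))=\sum_l\chi_l(f)s^l$. These are the coefficients of the characteristic polynomial of multiplication by $f$. For $f\ne0$, let
$$\nu(f)=2\max_{1\le l\le N}|\chi_l(f)|^{1/l},\qquad\hat f=f/\nu(f).$$
Then $\nu(cf)=|c|\nu(f)$ and
$$\|f\|\le\nu(f)\le2N\|f\|.\tag{3}$$
Indeed, if $|\lambda|\ge\nu(f)$ then $\sum_{l\ge1}|\chi_l(f)||\lambda|^{-l}<1$, so $\lambda$ is not a value of $f$. The upper bound follows from $|\chi_l(f)|\le N^l\|f\|^l$.

We never compute $\nu(f)$ or $\hat f$. We do compute an integer $o$ with $1\le o\le N$, together with $\nu(f)^o$. By taking powers, we can then compare any computed number with a product of at most three factors $\nu(\cdot)^{\pm1}$.

### 4.2 A well-conditioned basis

The first lemma is a quantitative complex analogue of Thom's lemma, which says that the derivatives of a polynomial distinguish its roots. Define elements of $\mathcal A$ by
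$$a_m=\frac{q^{(m)}}{m!},\qquad y_{m,l}=\sum_{j=0}^l\chi_j(a_m)\,a_m^{\,l-j}\qquad(1\le m\le N,\ 1\le l\le N-1).$$
Let $\mathcal Y$ consist of $1$ and the nonzero $y_{m,l}$. Put $C_N=N!\,2^{N^2}$ and $\delta^{-1}=(C_N+1)N2^N$.

**Lemma 1.** *For any distinct $z,z'\in\Omega$, some $y\in\mathcal Y$ satisfies $|y(z)-y(z')|\ge\delta\|y\|$.*

*Proof.* Let $r=z'-z$ and $f(t)=q(z+rt)$. Then
$$f(t)=\sum_{m\ge1}a_m(z)r^mt^m,\qquad f(t+1)=\sum_{m\ge1}a_m(z')r^mt^m .$$
On polynomials of degree at most $N$ without constant term, the map $f\mapsto f(t+1)-f(t)$ has an invertible $N\times N$ integer matrix with entries at most $2^N$. By Cramer's rule, every coefficient of $f$ is at most $C_N$ times the largest coefficient of the difference, in modulus. Let $m$ index that largest coefficient. With $\psi=a_m$ and $\rho=\max(|\psi(z)|,|\psi(z')|)$, we obtain
$$|\psi(z)-\psi(z')|\ge\rho/(C_N+1)>0 .\tag{4}$$

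Write $y_l=y_{m,l}$ and $y_0=1$. For $w\in\Omega$, the definition gives
$$\sum_{l=0}^{N-1}y_l(w)s^l=\prod_{w'\ne w}(1-s\psi(w')).$$
Let $M=\prod_{w\in\Omega}\max(1,|\psi(w)|/\rho)$. A product of $\psi$ over $l$ distinct roots has modulus at most $\rho^lM$, so $\|y_l\|\le2^N\rho^lM$. Moreover,
$$\sum_l\frac{y_l(z)-y_l(z')}{\rho^l}s^l=s\,\frac{\psi(z)-\psi(z')}{\rho}\prod_{w\ne z,z'}\Big(1-s\frac{\psi(w)}\rho\Big).$$
The last product has Mahler measure $M$. By Landau's inequality, its coefficient vector has Euclidean norm at least $M$, so one coefficient has modulus at least $M/N$. Together with (4), this gives an $l$ with
$$|y_l(z)-y_l(z')|\ge\frac{\rho^lM}{(C_N+1)N}\ge\delta\|y_l\|.\qquad∎$$

**Lemma 2.** *Let $\kappa=2N(8N^22^N/\delta)^{N-1}=2^{O(N^3)}$. An explicit algorithm finds a basis $u_1,\dots,u_N$ of $\mathcal A$ such that every $f:\Omega\to\mathbb C$ has an expansion*
$$f=\sum_it_i\hat u_i\qquad\text{with}\qquad\sum_i|t_i|\le\kappa\|f\|.\tag{5}$$

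*Proof.* For a linearly independent set $\mathcal B\subset\mathcal A$, let $|f|_{\mathcal B}$ be the $\ell_1$ norm of the complex coordinates of $f$ with respect to $\{\hat b:b\in\mathcal B\}$. It is infinite if $f$ is outside their span.

From any finite list $\mathcal F$ of nonzero elements, we can select an independent sublist $\mathcal B$ with $|\hat f|_{\mathcal B}\le2^N$ for all $f\in\mathcal F$. Apply Gaussian elimination with partial pivoting to the matrix whose rows are the coefficient vectors of the $\hat f$, and let $\mathcal B$ index the pivot rows. All multipliers have modulus at most $1$. By induction, the $k$th reduced pivot row $r_k$ has $|r_k|_{\mathcal B}\le2^{k-1}$, and the bound follows. Row scaling commutes with elimination, so we can work with the unscaled rows. The numbers $\nu(f)$ enter only in comparisons, two at a time.

Set $\mathcal B_0=\{1\}$, and select $\mathcal B_{j+1}$ from the nonzero products $yb$ with $y\in\mathcal Y$ and $b\in\mathcal B_j$. Every element considered is a product of fewer than $N$ members of $\mathcal Y$, as long as $j<N-1$. Earlier rounds affect only which products are used, so (E2) holds.

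Let $h$ be $1$ or some $\hat y$, and let $b\in\mathcal B_j$. Then $\|h\hat b\|\le1$. By (3), $h\hat b$ is zero or a multiple, by at most $2N$, of a normalized candidate for $\mathcal B_{j+1}$. Hence
$$|hf|_{\mathcal B_{j+1}}\le2N2^N|f|_{\mathcal B_j}.$$
By Lemma 1, the indicator function of a root $z$ is
$$\mathbf 1_z=\prod_{z'\ne z}\frac{\hat y-\hat y(z')}{\hat y(z)-\hat y(z')},$$
where $y$ depends on $z'$ and each denominator has modulus at least $\delta/(2N)$. Each factor is a combination of $1$ and $\hat y$ whose coefficients have total modulus at most $4N/\delta$. Since $|1|_{\mathcal B_0}\le2N$, we get $|\mathbf 1_z|_{\mathcal B_{N-1}}\le\kappa$.

The same computation gives a slightly better bound for the first factor. The functions $1$ and $\hat y$ have $|\cdot|_{\mathcal B_1}\le2N2^N$ directly, so the initial factor $2N$ can be omitted. Thus $|\mathbf 1_z|_{\mathcal B_{N-1}}\le\kappa/(2N)$. Writing $f=\sum_zf(z)\mathbf 1_z$ proves (5) for the basis $\mathcal B_{N-1}$. ∎

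### 4.3 Which squares can be computed?

Write $\nu_i=\nu(u_i)$, and let $o_i\le N$ be the exponent for which $\nu_i^{o_i}$ has been computed. Compute the multiplication table $u_iu_j=\sum_k\gamma_{ijk}u_k$. In the normalized basis it reads
$$\hat u_i\hat u_j=\sum_k\hat\gamma_{ijk}\hat u_k,\qquad\hat\gamma_{ijk}=\gamma_{ijk}\frac{\nu_k}{\nu_i\nu_j},\qquad|\hat\gamma_{ijk}|\le\kappa .$$
Let $\eta=1/(100N^2\kappa^5)$, and call a triple $(i,j,k)$ *large* if $|\hat\gamma_{ijk}|\ge\eta$. For a large triple, the computed number $|\gamma_{ijk}|$ approximates $\nu_i\nu_j/\nu_k$ within a factor depending only on $N$.

Let $\Lambda\subset\mathbb Z^N$ be generated by the vectors $o_ie_i$ and by the vectors $e_i+e_j-e_k$ of the large triples. It records monomials in the $\nu_i$ that we can approximate. Put $J=\{i:2e_i\in\Lambda\}$. On $J$, the condition $e_i+e_j\in\Lambda$ is an equivalence relation, which we write $i\sim j$.

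**Definition 4.** A real positive semidefinite $N\times N$ matrix $Y$ is *admissible* if $Y_{ij}=0$ unless $i,j\in J$ and $i\sim j$. Its *residual* $\Phi(Y)$ is the $\ell_1$ norm of the coordinates of $1+\sum Y_{ij}\hat u_i\hat u_j$ in the basis $(\hat u_k)$.

The next lemma is where the absence of real roots is essential.

**Lemma 3.** *There is an admissible $Y$ with $\operatorname{tr}Y\le\kappa^2$ and $\Phi(Y)\le0.06$.*

*Proof.* Consider the finite group
$$\Gamma=\{\theta\in(\mathbb C^*)^N:\theta^m=1\text{ for all }m\in\Lambda\}.$$
It is the character group of $\mathbb Z^N/\Lambda$. The average of $\theta^m$ over $\Gamma$ is therefore $1$ if $m\in\Lambda$ and $0$ otherwise.

Let $\xi(z)=(\hat u_i(z))_i$. Applying (5) to $\mathbf 1_z$ shows that
$$\|\xi(z)\|_\infty\ge1/\kappa,\qquad\|\xi(z)-\xi(z')\|_\infty\ge1/\kappa\quad(z\ne z').\tag{6}$$

*Step 1: $\Gamma$ acts on the roots.* Fix $\theta\in\Gamma$ and $z\in\Omega$. Define a linear functional on $\mathbb C^\Omega$ by $\ell(\hat u_i)=\theta_i\hat u_i(z)$. Then
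$$\ell(\hat u_i\hat u_j)-\ell(\hat u_i)\ell(\hat u_j)=\sum_k\hat\gamma_{ijk}(\theta_k-\theta_i\theta_j)\hat u_k(z).$$
Large triples contribute zero, so the sum has modulus at most $2N\eta$. By (5),
$$|\ell(fg)-\ell(f)\ell(g)|\le2N\eta\kappa^2\|f\|\|g\|.$$
By (6), some $|\ell(\hat u_i)|$ is at least $1/\kappa$. Since $\hat u_i=\sum_w\hat u_i(w)\mathbf 1_w$, some root $w$ has $|\ell(\mathbf 1_w)|\ge1/(N\kappa)$. Taking $f=\hat u_j$ and $g=\mathbf 1_w$ gives, for every $j$,
$$|\hat u_j(w)-\theta_j\hat u_j(z)|\le\epsilon:=2N^2\kappa^3\eta=\frac1{50\kappa^2}.\tag{7}$$

Because $3\epsilon<1/\kappa$, (6) shows that $w$ is the only root satisfying (7). Call it $\theta\cdot z$. The same inequality gives $\theta\cdot(\theta'\cdot z)=(\theta\theta')\cdot z$, so this is a group action. Conjugating (7) gives
$$\overline{\theta\cdot z}=\theta^{-1}\cdot\bar z .\tag{8}$$

*Step 2: an invariant square root of $-1$.* Let $H=\{\theta^2:\theta\in\Gamma\}$. By (8), conjugation permutes the $H$-orbits. It fixes none of them. Indeed, if $\bar z=\theta^2\cdot z$, then $\overline{\theta\cdot z}=\theta\cdot z$, so $q$ would have a real root.

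We can therefore define $\iota:\Omega\to\{\mathrm i,-\mathrm i\}$ to be constant on $H$-orbits, with opposite values on conjugate orbits. Then $\iota\in\mathcal A$, so $\iota=\sum t_i\hat u_i$ with real $t_i$ and $\sum|t_i|\le\kappa$.

*Step 3: averaging.* By (7), for all $\theta$ and $z$,
$$\Big|\sum_it_i\theta_i\hat u_i(z)-\iota(\theta\cdot z)\Big|\le\kappa\epsilon .$$
Average the expression inside the modulus over the coset $\theta H$. The second term is unchanged, and in the sum exactly the terms with $i\in J$ survive. Since $\iota^2=-1$, it follows that
$$\Big|1+\Big(\sum_{i\in J}t_i\theta_i\hat u_i(z)\Big)^2\Big|\le3\kappa\epsilon .$$
Now average over $\theta\in\Gamma$. We obtain $\|1+\sum Y_{ij}\hat u_i\hat u_j\|\le3\kappa\epsilon$, where $Y_{ij}=t_it_j$ if $i,j\in J$ and $i\sim j$, and $Y_{ij}=0$ otherwise. This $Y$ is admissible and has trace at most $\kappa^2$. By (5), $\Phi(Y)\le3\kappa^2\epsilon=0.06$. ∎

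**Lemma 4.** *An explicit algorithm finds $Z\succeq0$ such that $\sigma=\sum Z_{ij}u_iu_j$ satisfies $\|1+\sigma\|\le1/2$.*

*Proof.* Comparisons identify the large triples. The Hermite normal form algorithm [15] then finds $J$ and the relation $\sim$ in time polynomial in $N$.

*Finding $Y$.* By bisection, compute rational approximations within $\eta$ to the $\hat\gamma_{ijk}$ and to the coordinates of $1$ in the basis $(\hat u_k)$. They have $O(N^3)$ bits. Let $\tilde\Phi$ be the residual formed with these approximations.

Let $\mathcal C$ be the set of admissible matrices of trace at most $\kappa^2$. On $\mathcal C$ we have $\sum|Y_{ij}|\le N\kappa^2$, so $|\tilde\Phi-\Phi|\le(N+N^2\kappa^2)\eta\le0.02$. Lemma 3 gives $\min_{\mathcal C}\tilde\Phi\le0.08$.

Within the space of block diagonal matrices indexed by $J$, the set $\mathcal C$ is a convex body. It contains the ball of radius $1/(4N)$ about $I/(2N)$, lies in the ball of radius $\kappa^2$ about $0$, and has a polynomial-time membership test. The ellipsoid method minimizes a computable convex function over such a body, to any tolerance, in time polynomial in the bit sizes of the data and the tolerance [8, Theorem 4.3.13]. Moving its output slightly toward the center gives a rational $Y\in\mathcal C$ with $\Phi(Y)\le1/4$. This Turing computation sees only $N^{O(1)}$ bits, whatever $q$ is.

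*Approximating the weights.* Let $i\sim j$. Using the Hermite normal form, write
$$e_i+e_j=\sum_\tau c_\tau m_\tau+\sum_lb_l\,o_le_l$$
with integer coefficients, where $\tau$ runs over the large triples and $m_\tau$ is the corresponding generator. A positive multiple of $m_\tau$ by at most $N^3$ lies in the lattice generated by the $o_le_l$. We can thus arrange $0\le c_\tau<N^3$, which forces $|b_l|\le2+2N^6$. The number
$$\prod_\tau|\gamma_\tau|^{c_\tau}\prod_l(\nu_l^{o_l})^{b_l}=\nu_i\nu_j\prod_\tau|\hat\gamma_\tau|^{c_\tau}$$
is then explicitly computable. Its ratio to $\nu_i\nu_j$ lies in $[\eta^{N^6},\kappa^{N^6}]$. Bisection finds, in $N^{O(1)}$ steps, a rational multiple $\mu_{ij}$ of it with $|\mu_{ij}/(\nu_i\nu_j)-1|\le\eta$.

*Assembling $Z$.* In each equivalence class choose a representative $r$. For $i,j$ in that class set
$$Z_{ij}=Y_{ij}\frac{\mu_{rr}}{\mu_{ir}\mu_{jr}},$$
and set all other entries to zero. Each block of $Z$ is a positive multiple of a matrix congruent to a block of $Y$, so $Z\succeq0$. Also $|Z_{ij}\nu_i\nu_j-Y_{ij}|\le4\eta|Y_{ij}|$. Hence $\|1+\sigma\|\le\Phi(Y)+4\eta N\kappa^2\le1/2$. ∎

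### 4.4 From an approximation to an exact decomposition

No further approximation is needed. Let $v(x)=(1,x,\dots,x^{N-1})^T$.

**Lemma 5.** *An explicit algorithm finds $E\succ0$ such that $q$ divides $v(x)^TEv(x)$.*

*Proof.* Take $\sigma$ from Lemma 4, and factor $Z$ to write $\sigma$ as a weighted sum of squares. All values of $\sigma$ have negative real part. Pairing conjugate roots shows that $\chi_l(\sigma)>0$ for $0\le l\le N$. By the Cayley–Hamilton theorem,
$$\Big(\sum_{l=0}^N\chi_l(\sigma)\sigma^{N-l}\Big)\Big(\sum_{k=0}^{N-1}x^{2k}\Big)=0\quad\text{in }\mathcal A.$$
Each power of $\sigma$ is a square or $\sigma$ times a square. The left side is thus a weighted sum of $O(N^3)$ squares, including the terms $\chi_N(\sigma)(x^k)^2$. Reduce the squared polynomials modulo $q$, and let $E$ be the resulting Gram matrix. Then $E\succeq\chi_N(\sigma)I$. ∎

**Lemma 6.** *Given such an $E$, an explicit algorithm finds a decomposition of $q$.*

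*Proof.* Write $v^TEv=qh$. The polynomial
$$2v(x)^TEv(y)-q(x)h(y)-h(x)q(y)$$
is symmetric, vanishes for $x=y$, and has degree at most $N$ in each variable. It therefore equals $(x-y)v(x)^TSv(y)$ for a skew-symmetric matrix $S$.

Let $C$ be the companion matrix with $Cv(z)=zv(z)$ for $z\in\Omega$. The vectors $v(z)$ form a basis of $\mathbb C^N$, so evaluation at pairs of roots gives $C^TS-SC=2E$. Thus the symmetric part of $S(xI-C)$ is $E$.

Factor $E=UWU^T$, with $U$ unit triangular and $W=\operatorname{diag}(w_i)\succ0$. Then
$$U^{-1}S(xI-C)U^{-T}=W+K(x),$$
where $K(x)$ is skew-symmetric and affine in $x$. Take determinants and expand in the principal submatrices $K_T$:
$$\det S\cdot q(x)=\sum_{|T|\text{ even}}\Big(\prod_{i\notin T}w_i\Big)\big(\operatorname{Pf}K_T(x)\big)^2 .\tag{9}$$
The right side and $q$ are positive, so $\det S>0$.

Although (9) has exponentially many terms, its Gram matrix is given by a single Pfaffian:
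$$\sum_{|T|\text{ even}}\Big(\prod_{i\notin T}w_i\Big)\operatorname{Pf}K_T(x)\operatorname{Pf}K_T(y)=(-1)^{N/2}\operatorname{Pf}\begin{pmatrix}K(x)&W\\-W&-K(y)\end{pmatrix}.\tag{10}$$
To check this, interleave the two sets of indices, which accounts for the sign $(-1)^{N/2}$. Group the perfect matchings by the set $T$ of indices not matched through $W$. Separating the two copies of $T$ contributes $(-1)^{|T|/2}$, which cancels the sign from $\operatorname{Pf}(-K_T(y))$.

Compute the coefficients of (10) by evaluation and interpolation. The left side shows that they form a positive semidefinite matrix. After division by $\det S$, it is a Gram matrix of $q$. ∎

**Theorem 1.** *An explicit algorithm finds a decomposition of every polynomial that is nonnegative on $\mathbb R$.*

*Proof.* Let $p\ne0$ be nonnegative, and let $g_k=\gcd(p,p',\dots,p^{(k)})$. A root of $p$ of multiplicity $m$ has multiplicity $\lfloor m/2\rfloor$ in $r=(g_1g_3\cdots)/(g_2g_4\cdots)$. Hence $p=cr^2q$ with $q$ monic and squarefree. Nonnegativity forces $c>0$ and excludes real roots of $q$.

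If $q=1$ we are done. Otherwise decompose $q$ by Lemmas 2–6 and multiply by $cr^2$. This is a bounded number of successive explicit algorithms. ∎

## 5 Polynomial matrices

The matrix case needs care. In particular, the matrix version of the geometric mean test, as stated in Section 5 of the September 2023 version of [10], is not a sufficient condition. The scalar results there are unaffected.

**Example 2.** For cubics, that test asks that $P_0,P_3\succeq0$ and
$$3P_1\succeq-2\,P_0\#(3P_2)_+,\qquad3P_2\succeq-2\,P_3\#(3P_1)_+ .$$
Here $\#$ is the matrix geometric mean and $(\cdot)_+$ is the positive semidefinite part. Let $u,v\in\mathbb R^2$ be unit vectors with $u^Tv=1/2$, and take
$$P_0=uu^T,\quad3P_1=2vv^T-I,\quad3P_2=2uu^T-I,\quad P_3=vv^T .$$
The matrix $Q=uu^T+vv^T$ has eigenvalues $1/2$ and $3/2$. Both inequalities reduce to $2Q\succeq I$, which holds. Yet $8P(1/2)=3Q-2I$ has the eigenvalue $-1/2$.

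Our route is to diagonalize over the field of rational functions, apply Theorem 1, and remove the denominators. The usual proof of Cassels' theorem removes them in successive rounds, which could violate (E2). The following lemma does it in one round.

**Lemma 7.** *Let $P=F^TWF$ be a polynomial matrix, where $W\succ0$ is constant and diagonal, and $F$ is an $m\times n$ matrix of rational functions with common denominator $\Delta$. An explicit algorithm finds a polynomial matrix $\tilde F$ with $P=\tilde F^TW\tilde F$.*

*Proof.* Give $\mathbb R(x)^m$ the form $\langle u,u'\rangle=u^TWu'$. For an $\mathbb R[x]$-submodule $X$, let $X^\vee=\{u:\langle u,X\rangle\subset\mathbb R[x]\}$. Put
$$L_0=\mathbb R[x]^m,\qquad L_1=F\,\mathbb R[x]^n,\qquad L=L_1+(L_0\cap L_1^\vee).$$
We have $L_0^\vee=L_0$, and $L_1\subset L_1^\vee$ because $P$ is polynomial. Both $L_0+L_1$ and $L$ lie between $\Delta L_0$ and $\Delta^{-1}L_0$, so both are free of rank $m$. Since $L_0\cap L_1^\vee=(L_0+L_1)^\vee$,
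$$L^\vee=L_1^\vee\cap(L_0+L_1)=L .\tag{11}$$

Choose a column-reduced basis matrix $B$ of $L$ [14, §6.3]. Its columns have degrees $d_i\in\mathbb Z$ at infinity, and their leading coefficient vectors are independent. By (11), $\det(B^TWB)$ is a nonzero constant, so $\sum d_i=0$. Since $W\succ0$, the $i$th diagonal entry of $B^TWB$ is a nonzero polynomial of degree $2d_i$. Hence $d_i\ge0$, and so every $d_i$ is zero.

Thus $U=B\,B(\infty)^{-1}$ is a basis matrix of $L$ with $U(\infty)=I$. The matrix $U^TWU$ is polynomial and tends to $W$, so it equals $W$. Because $L_1\subset L$, the matrix
$$\tilde F=U^{-1}F=W^{-1}U^TWF$$
is polynomial, and it satisfies $\tilde F^TW\tilde F=P$.

It remains to compute $U$ without computing $B$. Its $i$th column is the only element of $L$ that tends to $e_i$ at infinity. The elements of $L_0+L_1$ with this limit are the vectors $e_i+(Fh)_-$, where $h\in\mathbb R[x]^n$, $\deg h<\deg\Delta$, and $(\cdot)_-$ denotes the strictly proper part. By (11), such a vector lies in $L$ exactly when
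$$\Big(F^TW\big(e_i+(Fh)_-\big)\Big)_-=0 .$$
This is a linear system of polynomial size in the coefficients of $h$. Its entries come from division by $\Delta$ and $\Delta^2$, and any solution gives the required column. ∎

**Theorem 2.** *There are explicit, hence strongly polynomial, algorithms that find*

1. *a decomposition of every symmetric polynomial matrix that is positive semidefinite on $\mathbb R$;*
2. *a certificate for every $P\in\mathcal P_d^n$.*

*Proof.* For the first part, apply symmetric Gaussian elimination over $\mathbb R(x)$. Each Schur complement is positive semidefinite wherever it is defined, so it is zero or has a nonzero diagonal entry. After a permutation of the indices,
$$P=\sum_{k=1}^r\frac{\ell_k\ell_k^T}{\Delta_{k-1}\Delta_k}.$$
Here $\Delta_0=1$, the $\Delta_k$ are nonzero leading principal minors, and $(\ell_k)_i$ is the minor on rows $1,\dots,k-1,i$ and columns $1,\dots,k$. All these minors can be computed directly from $P$ by interpolation.

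Each $\Delta_{k-1}\Delta_k$ is nonnegative, so Theorem 1 writes it as $\sum_jw_{kj}g_{kj}^2$. The rows $g_{kj}\ell_k^T/(\Delta_{k-1}\Delta_k)$ and the weights $w_{kj}$ satisfy the hypothesis of Lemma 7, with $\Delta=\Delta_1\cdots\Delta_r$.

For the second part, apply the first to
$$(1+t^2)^dP\Big(\frac{t^2}{1+t^2}\Big)=\sum_k\binom dkP_kt^{2k}.$$
Leading terms of squares cannot cancel, so the factor is $F=\sum_{i=0}^dF_it^i$. Set $G_{ij}=F_i^TWF_j$ for $i+j$ even, and $G_{ij}=0$ otherwise. This matrix is the direct sum of two principal submatrices of a positive semidefinite matrix. Comparing coefficients shows that it is a certificate. ∎

**Remark.** For fixed $n$ and $d$, the algorithm is a finite tree of rational formulas, and its correctness is a first-order statement. By Tarski's transfer principle, it works unchanged over every ordered field, provided positivity is understood over the real closure. This includes fields with infinitesimals, where roots cannot in general be approximated.

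## 6 Other feasibility problems

### 6.1 The Kalman–Yakubovich–Popov inequality

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and let $M$ be real symmetric of order $n+m$. For symmetric $X$ and real $\omega$, put
$$\mathcal K(X)=\begin{pmatrix}A^TX+XA&XB\\B^TX&0\end{pmatrix},\qquad R(\omega)=\begin{pmatrix}\mathrm i\omega I-A&-B\end{pmatrix}.$$
Solutions of $M+\mathcal K(X)\succeq0$ are the standard certificates of dissipativity for linear systems.

**Theorem 3.** *There are explicit algorithms that find a symmetric $X$ with*

1. *$M+\mathcal K(X)\succeq0$, whenever one exists and $(A,B)$ is controllable;*
2. *$M+\mathcal K(X)\succ0$, whenever one exists.*

*Proof.* For $z=(\xi,u)\in\mathbb C^{n+m}$ we have
$$z^*\mathcal K(X)z=-2\operatorname{Re}\,\xi^*XR(\omega)z .\tag{12}$$

*Part 1.* By (12), feasibility implies that $z^*Mz\ge0$ whenever $R(\omega)z=0$. We use only this condition.

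Controller form [14, §6.4] provides a real $(n+m)\times m$ polynomial matrix $V(s)$ with the following properties. Its column degrees $k_1,\dots,k_m$ sum to $n$, and the $n+m$ coefficient vectors of its columns form a basis. Its first $n$ rows $V_0(s)$ have column degrees less than $k_j$ and satisfy $sV_0=(A\ \ B)V$.

This matrix is explicit. Scan the columns of $B,AB,A^2B,\dots$ in order. Let $A^{k_j}Be_j$ be the first vector in the $j$th chain that depends on the vectors scanned before it, and write the dependence as $\sum_lA^lBu_{jl}=0$. With $u_j(s)=\sum_lu_{jl}s^l$, the $j$th column of $V$ is $((sI-A)^{-1}Bu_j(s),\,u_j(s))$.

The Hermitian polynomial matrix $\Pi(\omega)=V(\mathrm i\omega)^*MV(\mathrm i\omega)$ is positive semidefinite. Theorem 2 gives
$$\begin{pmatrix}\operatorname{Re}\Pi&-\operatorname{Im}\Pi\\\operatorname{Im}\Pi&\operatorname{Re}\Pi\end{pmatrix}=(F_1\ \ F_2)^TW(F_1\ \ F_2),$$
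so $\Pi=\frac12F^*WF$ with $F=F_1-\mathrm iF_2$. Since $\deg\Pi_{jj}\le2k_j$, the $j$th column of $F$ has degree at most $k_j$. Hence $F=TV(\mathrm i\omega)$ for a constant complex matrix $T$.

Let $G=\frac12\operatorname{Re}(T^*WT)\succeq0$. Averaging the identity for $\Pi(\omega)$ with the conjugate of the identity for $\Pi(-\omega)$ gives $V(-s)^T(G-M)V(s)=0$. Therefore $V(s)^T(G-M)V(t)$ is divisible by $s+t$. Entry $(j,l)$ of the quotient has degree less than $k_j$ in $s$ and less than $k_l$ in $t$. So the quotient is $V_0(s)^TXV_0(t)$ for a unique $X$, which is symmetric. Since
$$(s+t)V_0(s)^TXV_0(t)=V(s)^T\mathcal K(X)V(t),$$
we conclude that $M+\mathcal K(X)=G\succeq0$.

*Part 2.* Define $\Pi_\varepsilon(\omega)=\varepsilon(M-\varepsilon I)+R(\omega)^*R(\omega)$. If $M+\mathcal K(X_0)\succeq\lambda I$ with $\lambda>0$, then (12) gives
$$\Pi_\varepsilon(\omega)\succeq\varepsilon\big(\lambda-\varepsilon-\varepsilon\|X_0\|^2\big)I .$$
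So for all small $\varepsilon>0$, the matrix $\Pi_\varepsilon(\omega)$ is positive definite for every $\omega$.

To find such an $\varepsilon$ explicitly, let $\phi=\det\Pi_\varepsilon(\omega)$, viewed as a polynomial in $\omega$. Let $\rho(\varepsilon)$ be the product of its leading coefficient and the first principal subresultant coefficient of $\phi$ and $\partial_\omega\phi$ that is not identically zero. Cauchy's root bound gives an $\varepsilon_0>0$ such that $\rho$ has no zero in $(0,\varepsilon_0]$.

On this interval, $\phi$ has constant degree and a constant number of distinct complex roots. Its number of real roots is then constant, and hence zero. By continuity, $\Pi_{\varepsilon_0}(\omega)\succ0$ for all $\omega$.

This gives the condition used in Part 1 for the controllable pair $(A,(B\ \ I))$ and the matrix $\operatorname{diag}(M-\varepsilon_0I,\varepsilon_0^{-1}I)$. For the resulting $X$, the leading principal submatrix of order $n+m$ gives $M+\mathcal K(X)\succeq\varepsilon_0I$. ∎

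### 6.2 Where explicit choices are impossible

One might suspect that Theorem 2 reflects a general property of semidefinite programs of fixed size. It does not.

**Proposition 2.** *No algorithm using the operations of Definition 3 solves either of the following problems in a bounded number of steps.*

1. *For fixed $m\ge3$ and even $d\ge4$, find a positive semidefinite Gram matrix of a form of degree $d$ in $m$ variables, given that it has a positive definite one.*
2. *For a univariate sextic $\sum a_kx^k$ that takes a negative value, find a positive semidefinite Hankel matrix $(h_{i+j})_{0\le i,j\le3}$ with $\sum a_kh_k<0$.*

*Proof.* Suppose the input depends polynomially on $\varepsilon$, with rational coefficients. By induction on the steps, the algorithm follows a single path for all small $\varepsilon>0$. Its output then has entries in $\mathbb Q(\varepsilon)$. If the output is bounded, it has a rational limit as $\varepsilon\to0$.

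For the first problem, Scheiderer [23, Theorem 2.1] gives, for all such $m$ and $d$, a rational form $f$ that is a sum of squares over $\mathbb R$ but not over $\mathbb Q$. The positive semidefinite Gram matrices of $f+\varepsilon(\sum x_i^2)^{d/2}$ are bounded, as integration over the sphere shows. A rational limit would make $f$ a sum of squares over $\mathbb Q$.

For the second, use $(x^3-2)^2-\varepsilon$ and normalize the output to have trace one. The limit is a nonzero rational positive semidefinite Hankel matrix that annihilates $(-2,0,0,1)^T$. Thus $h_{k+3}=2h_k$ and $h_0,h_1,h_2\ge0$. The principal $2\times2$ minors give
$$h_0h_2\ge h_1^2,\qquad h_1h_2\ge2h_0^2,\qquad2h_0h_1\ge h_2^2 .$$
If one of $h_0,h_1,h_2$ vanished, all would. Multiplying the three inequalities then shows that each is an equality. So $h_1^3=2h_0^3$, which is impossible over $\mathbb Q$. ∎

Quadratic forms are decomposed by $LDL^T$ factorization, and binary forms by Theorem 1. Hence exact explicit Gram matrices exist for sums of squares of forms precisely when the degree is two or there are at most two variables.

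## 7 Conclusion

In one variable, the decision variables of a sum of squares certificate can be chosen as explicit functions of the data without losing any nonnegative polynomial. The same holds for polynomial matrices and for the Kalman–Yakubovich–Popov inequalities of Theorem 3.

Two questions remain. The first is whether the operation count can be reduced enough for use inside a subdivision method, where so far only the cubic formula (2) is cheap. The second is whether the choice can be made continuous in the coefficients while keeping polynomial cost.
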